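# Multi-type Sensor Placement with the Exact Ratio 1 − 1/e and Nearly Linearly Many Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a monotone submodular function over $d$ candidate sensors of unequal cost under a budget $B$. For arbitrary positive integer costs, we give a randomized algorithm that always returns a feasible design of value at least $1-1/e$ times the optimum. Its expected number of function evaluations is $\mathcal O(d\log^C(2dB))$, where $C$ is an absolute constant. The best previous bound for this ratio is $\mathcal O(d^2)$, and deterministic algorithms need $\Omega(d^{4/3})$ evaluations. With a fixed number of sensor types, the costs may be arbitrary positive reals.

## 1. Introduction

We consider sensor selection when the sensors differ in cost. Maio, Alexanderian, Koval, and Nicholson [1] pose this task as
$$
f^*=\max\{f(S):S\subset V,\ c(S)\le B\}. \tag{1.1}
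$$
Here $|V|=d$, and $f$ is monotone and submodular with $f(\emptyset)=0$. Their motivating example is the expected information gain of a linear Gaussian inverse problem with uncorrelated noise. Evaluations of $f$, called *queries*, are expensive in that application.

For costs in $[1,\overline C]$, the approximation theorem in [1, Section 3.3] gives the expected ratio $1-\exp(-(1-\varepsilon)/\overline C)$ with $\mathcal O(c(V)\log(1/\varepsilon))$ queries. Both bounds deteriorate as the costs spread out. We show that the optimal ratio can be attained, with no $\varepsilon$ loss, by nearly linearly many queries.

**Related work.** No constant above $1-1/e$ is attainable with polynomially many queries [2]. Sviridenko [3] attained $1-1/e$ for (1.1) with $\mathcal O(d^5)$ queries, and [4, 5] reduced this to $\mathcal O(d^4)$. The closest work is by Jiang, Chen, Zhang, Yang, and Chen [6]. They use $\mathcal O(d^2)$ queries, and prove that deterministic algorithms need $\Omega(d^{4/3})$ even for unit costs.

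Faster published algorithms for general costs lose in the ratio. Ene and Nguyen [7], building on [8], obtain $1-1/e-\varepsilon$ with $(1/\varepsilon)^{\mathcal O(1/\varepsilon^4)}d\log d$ queries. Li et al. [9] obtain $1/2-\varepsilon$ with $\mathcal O_\varepsilon(d)$ queries, and show that no constant ratio is possible with $o(d)$ queries.

We borrow several ideas. Sampling candidates comes from stochastic greedy [10]. Keeping few fractional coordinates, and taking the cheapest element above a guessed gain, come from [7, 8]; the first half of Section 4 adapts their method. Pipage rounding is from [11, 12]. The second-order advantage of discrete greedy steps is also used in [6].

**Contributions.**

- We attain the ratio $1-1/e$ on every execution, with $\mathcal O(d\log^C(2dB))$ expected queries for integer costs (Theorem 6.1). When $\log B$ is polylogarithmic in $d$, this count is optimal up to logarithmic factors, and randomization is necessary for it.
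- For $K$ sensor types with real costs, we attain the same ratio with $d\,(K\log 2d)^{\mathcal O(1)}$ expected queries (Corollary 6.2).

The main new ingredient is a way to control the part of the budget that a greedy process leaves unspent (Section 5).

## 2. Background

This section fixes the notation and recalls two rounding operations.

### 2.1. Notation

As in [6], any subset of $V$ may be queried, and only queries are counted. *Polylogarithmic* means at most a fixed power of $\log(2dB)$, up to a constant factor. We write $\widetilde{\mathcal O}(d)$ for $d$ times such a quantity, and take $y\bmod h\in[0,h)$.

Put $\eta=10^{-9}$. We use absolute constants $\varepsilon_1\gg\dots\gg\varepsilon_5\gg c_0>0$, each sufficiently small in terms of the preceding ones. In error estimates, $\mathcal O(\cdot)$ hides constants independent of all of them, and $\mathcal O_i(\cdot)$ may depend on $\varepsilon_1,\dots,\varepsilon_i$.

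### 2.2. Fractional designs

An *item* is a sensor with a *weight* in $(0,1]$ and a *price* at least its cost. Unless stated otherwise, the price equals the cost. A *state* $X$ is a list of items, in which sensors may repeat. An *outcome* of $X$ keeps each item independently with probability equal to its weight.

We write $f(X)$, $c(X)$, and $f(Y\mid X)$ for the expected value, the expected total price, and the expected marginal gain of a set $Y$. A *design* is a state whose weights all equal one. It is *feasible* if its price is within the budget. Our states have boundedly many fractional items, so these expectations take boundedly many queries.

We use two standard consequences of submodularity.

**(R1)** Consider a group of items of equal weight. If a uniformly random $n$-subset of the group is kept, the expected value is concave in $n$. Hence we may replace the binomial number of kept items by a count of the same mean that is smaller in convex order. This preserves the expected price and does not decrease the expected value.

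**(R2)** The function $f(X)$ is convex along any line on which two weights move in opposite directions [11, 12].

## 3. Random ascent

We first reduce (1.1) to reaching a target value, and then describe the only randomized routine.

### 3.1. Problem formulation

Let the costs and $B$ be positive integers, and discard sensors costing more than $B$. Add dummy sensors of costs $1,2,4,\dots\le B$ that do not affect $f$, and include them in $d$. Some optimal design $S^*$ then costs exactly $B$.

Divide all costs by $B$. Given a target $0<T\le f^*$, replace $f$ by $\min\{f/T,1\}$. Thus
$$
c(S^*)=f(S^*)=1,\qquad 0\le f\le1 .
$$
Define the *residual*, the *lead*, and the *surplus* of a sensor by
$$
R(X)=1-f(X),\qquad G(X)=-\log R(X)-c(X),\qquad x_X(v)=\frac{f(v\mid X)}{R(X)}-c(v).
$$
For every $Y\subset S^*$, submodularity gives
$$
\sum_{v\in S^*\setminus Y}x_X(v)\ge c(Y)-\frac{f(Y\mid X)}{R(X)}. \tag{3.1}
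$$
In particular, the surpluses of $S^*$ have nonnegative sum.

Adding $v$ with weight $\theta$ changes $G$ by at least $\theta x_X(v)$. A *plain move* adds $v$ with weight one at its cost. For a plain move, the tangent of $-\log(1-t)$ at $t=c(v)$ gives
$$
(1-c(v))\,\Delta G\ge x_X(v)+\tfrac12(1-c(v))\,c(v)^2 . \tag{3.2}
$$

The algorithm for a given $T$ is a search tree of bounded depth. Each node runs a routine that uses $\widetilde{\mathcal O}(d)$ expected queries and outputs polylogarithmically many states. To *guess* means to branch over a list of polylogarithmic length. A state is *reachable* if some node outputs it, and the algorithm returns the best reachable feasible design.

Whenever a proof applies a construction to a reachable state, the algorithm performs it on a copy. It also lists all outcomes of that state. These constructions are nested to a bounded depth, at which the tree is cut off. The whole tree therefore uses $\widetilde{\mathcal O}(d)$ expected queries, also when $T>f^*$. Our correctness arguments hold for every outcome of the algorithm's random choices.

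### 3.2. The ascent routine

Each sensor $v$ has a possibly empty family of *moves*, which add $v$ and may alter fractional weights. A *potential* $\Phi$ equals $G$ plus a term that needs no queries. Let $\operatorname{gain}(v)$ be the positive part of the supremum of $\Delta\Phi$ over the moves of $v$. Computing it takes boundedly many queries.

**Algorithm 1 (Random ascent).** The input is a state, a potential, a stopping rule, and numbers $0<\gamma\le H$. Repeat the following steps.

1. Stop if the stopping rule holds or $\Phi$ has grown by $H$.
2. With probability $1/d$, compute all gains. If their sum is below $\gamma$, stop and report *stuck*.
3. Draw $v$ uniformly. If its gain is positive, make a move that realizes at least half of it.

**Lemma 3.1 (Cost of an Ascent).** *Algorithm 1 uses $\mathcal O(dH/\gamma)$ expected queries.*

*Proof.* Truncate $\Phi$ at $2H$ above its initial value. An iteration with total gain at least $\gamma$ increases the truncated potential by at least $\gamma/(2d)$ in expectation. So the expected number of these iterations is at most $4dH/\gamma$. Every other iteration stops with probability $1/d$, so their expected number is at most $d$. Each iteration uses boundedly many expected queries. ∎

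Below, $H/\gamma$ is always bounded, and $H$ is chosen so that the stopping rule applies before $\Phi$ grows by $H$.

## 4. Optimal designs with an expensive sensor

In this case we beat $1-1/e$ by a constant.

**Proposition 4.1.** *If some sensor of $S^*$ costs at least $c_0$, then a reachable feasible design has value at least $1-1/e+\gamma_0$, for an absolute constant $\gamma_0>0$.*

*Proof.* Let $v_1$ be a most expensive sensor of $S^*$. Put $\alpha=c_0/100$, and take $\xi\ll\alpha$ with $1/\xi$ an integer. Let $A$ consist of $v_1$ and the first $\xi^{-3}$ sensors in a greedy ordering of $S^*$ by marginal gain.

Guess $B'$ with $(1-\xi)c(S^*\setminus A)\le B'\le c(S^*\setminus A)$. Let $U$ consist of the sensors in $S^*\setminus A$ of cost at most $\xi^2B'$. At most $2\xi^{-2}$ sensors are omitted, each with gain at most $\xi^3$ over $A$. Hence $f(A\cup U)\ge1-2\xi$.

Starting from the empty state, perform $1/\xi$ phases of two steps.

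1. For each $v_j\in A$, guess $f(v_j\mid X)$ rounded down to a multiple of $\xi^5$. Add to group $j$, with weight $\xi$, a cheapest sensor having at least this gain. It costs at most $c(v_j)$.
2. For $t=1,1-\xi,\dots,\xi$, scan the sensors of cost at most $\xi^2B'$, and add those with $f(v\mid X)\ge t\,c(v)/B'$. Stop once this step has spent more than $(\xi-\xi^2)B'$. Skip the step if $B'=0$.

Let $X'$ be the state after the phase. If step 2 stops at threshold $t$, it gains at least $t(\xi-\xi^2)$, and $f(U\mid X')\le t+\mathcal O(\xi)$. If it never stops early, then $f(U\mid X')=\mathcal O(\xi)$. So the phase gains at least
$$
\xi\big(f(A\mid X')+f(U\mid X')\big)-\mathcal O(\xi^2)\ge\xi\big(1-f(X')\big)-\mathcal O(\xi^2).
$$
The final value is therefore at least $1-1/e-\mathcal O(\xi)$.

By (R1), keep exactly one item from each group other than group 1. Let $\phi(n)$ be the expected value when $n$ items of group 1 are kept. For $N\sim\mathrm{Bin}(1/\xi,\xi)$ we have $\mathbb E\phi(N)\ge1-1/e-\mathcal O(\xi)$. Outcomes with $n\le1$ are feasible.

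Suppose that $\phi(1)-\phi(0)\ge\alpha$. The line through $(0,\phi(0))$ and $(1,\phi(1))$ lies above $\phi$. Since $\phi\le1$, it does so by at least one at $n_0=\lceil1+2/\alpha\rceil$. Thus
$$
\phi(1)\ge\mathbb E\phi(N)+\mathbb P(N=n_0)\ge\mathbb E\phi(N)+n_0^{-n_0}/4,
$$
which suffices for small $\xi$.

Otherwise, some outcome $S$ has $c(S)\le1-c(v_1)$ and $f(S)\ge1-1/e-2\alpha$. Split $S^*$ into at most $3/c_0$ parts of cost at most $c(v_1)$. One part has gain at least $c_0R(S)/3$ over $S$. By [9, Theorem 3.2], problem (1.1) has a deterministic $1/3$-approximation with $\mathcal O(d)$ queries. Applied to $f(\cdot\mid S)$ and the remaining budget, it gains at least $c_0R(S)/9$, which again suffices. ∎

## 5. Optimal designs of cheap sensors

Now assume that every sensor of $S^*$ costs less than $c_0$. Guess $\sigma$ with
$$
\sum_{v\in S^*}c(v)^2\le\sigma\le(1+\eta)\sum_{v\in S^*}c(v)^2,
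$$
and discard sensors costing more than $\sqrt\sigma$. Then $1/d\le\sigma\le2c_0$. The notation $o(\cdot)$ refers to $\sigma\to0$ with $\varepsilon_1,\dots,\varepsilon_5$ fixed. Let $\mu(b)$ be the total cost of the sensors of $S^*$ costing more than $b$, so that $\int_0^1\mu\le\sigma$.

Call a feasible design *winning* if $-\log R\ge1+\eta\sigma$. **Throughout this section we assume that no reachable design is winning**, and we derive a contradiction.

By (3.2), discrete steps build a lead of about $\sigma/2$. However, a remainder of up to about $\sigma$ of the budget may be unusable. We first show that this remainder can be steered unless the costs in $S^*$ lie near a lattice. In the lattice case, we make it cost less than the lead.

### 5.1. The lead is bounded

**Lemma 5.1 (Bounded Lead).** *Every reachable feasible design has $G\le75\sigma$. Moreover, $f(Y)\le3c(Y)+75\sigma$ for all $Y\subset V$.*

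*Proof.* Build $P$ in one pass, adding $v$ whenever $f(v\mid P)\ge3c(v)$. Then $c(P)\le f(P)/3$, and $f(v\mid P)\le3c(v)$ for all $v$. So $x_S(v)\le8c(v)$ for every feasible nonwinning $S\supset P$.

Suppose that a reachable feasible $S\supset P$ has lead $y\ge50\sigma$. Set $\pi=y/4$. Ascend $G+\pi c$ by plain moves that fit the budget, with $\gamma=\pi/2$ and $H=10\pi$. Stop on winning or when $G\ge2y$. Whenever the ascent is stuck, double $\pi$ and continue, as long as $\pi<1$.

At remaining budget $b$, the total gain is at least $\pi-9\mu(b)$ by (3.1). So a doubling requires $\pi<18\mu(b)$. Since $\mu$ is nonincreasing, $\pi\le y/4+36\mu(b)$ at all times. If $\pi$ reaches one, then
$$
-\log R\ge1+y-\int_0^1\big(y/4+36\mu(b)\big)\,db\ge1+\sigma .
$$
Thus we either win or double the lead. After $\mathcal O(\log d)$ repetitions we win, a contradiction.

Taking $S=P$ gives $\frac23f(P)\le G(P)<50\sigma$. This proves the second claim and shows that $c(P)\le25\sigma$. Finally, let $S$ be feasible with $G(S)>75\sigma$. If $c(S)>1-25\sigma$, then $S$ is winning. Otherwise $S\cup P$ is feasible and has lead at least $50\sigma$. ∎

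### 5.2. Spending the last part of the budget

Let $h_0$ be the least cost such that the sensors of $S^*$ costing at most $h_0$ have total cost at least $\eta$. Then $(1-\eta)h_0\le\sigma$. Among these sensors, total cost at least $\eta^2/2$ lies in one interval $I$ of the grid of mesh $\eta\sigma$. Guess $I$, and let $h\le h_0$ be the cost-weighted median cost of that part.

Consequently, each of the two sets
$$
\{v\in S^*:c(v)\in I,\ c(v)\le h\},\qquad \{v\in S^*:c(v)\in I,\ c(v)\ge h\} \tag{5.1}
$$
has total cost at least $\eta^2/4$. The algorithm does not know $h$.

**Lemma 5.2 (Filling).** *Let $S$ be a reachable design with $b=1-c(S)\ge100\sigma$ and $G(S)\ge4\eta\sigma$. Suppose that*
$$
f(Y\mid S)\le R(S)\big(c(Y)+\Gamma\big)\quad\text{for all }Y\subset S^*, \tag{5.2}
$$
*where $(\Gamma+b)b\le\eta^3\sigma/4$. Then $b\bmod h>G(S)-4\eta\sigma$, and the algorithm finds $\lfloor b/h\rfloor$.*

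*Proof.* Put $\lambda=G(S)-4\eta\sigma$. At a feasible nonwinning $S'\supset S$, call $v$ *good* if $c(v)\in I$ and
$$
f(v\mid S')\ge R(S)\,c(v)\,(1-\eta\sigma/b).
$$
We have $R(S')\ge(1-b)R(S)$. By (5.2), applied to $S^*\setminus Y$, the gains of any $Y\subset S^*$ over $S'$ sum to at least $R(S)(c(Y)-\Gamma-b)$. Hence both sets in (5.1) contain a good sensor.

For an integer $k\ge1$, put $y^+=b/k$ and $y^-=(b-\lambda)/k$. We make an attempt that either wins, certifies $h>y^+$, or certifies $h<y^-$. A certificate is immediate if $y^+<\min I$ or $y^->\max I$.

Otherwise, add $k$ good sensors as follows. Let $c_i$ be the cost of the first $i$ of them. If $c_i>iy^+-\eta\sigma$, take one costing at most $y^+$; if not, take one costing at least $y^-$. Failure to find one gives a certificate. By induction,
$$
iy^--2\eta\sigma\le c_i\le iy^+ .
$$
So a completed attempt is feasible and gains at least $R(S)(b-\lambda-3\eta\sigma)$, which is winning. A rejected sensor never becomes good again, so an attempt uses $\mathcal O(d)$ queries.

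Bisection over $0\le k\le B+1$ now finds $k$ with $kh<b-\lambda$ and $(k+1)h>b$. ∎

### 5.3. Slots and runs

Since $\int\mu\le\sigma$, we can guess $a=2^{-i}\varepsilon_4\sqrt\sigma$, with $0\le i\le2/\varepsilon_4$, such that $a\mu(a)\le\varepsilon_4\sigma$. Put $\ell=a/\sqrt{\varepsilon_4}$. A sensor is *small* if it costs at most $a$.

A *split* is a partition $S^*=A\cup U$ in which $A$ contains all sensors that are not small and $\mathcal O_3(1)$ small ones. For every split,
$$
|A|=\mathcal O_4(1),\qquad a\,c(A)=\mathcal O_3(\varepsilon_4)\sigma,\qquad \tfrac12\sum_{v\in U}(1-c(v))c(v)^2\ge(\tfrac12-\eta)h. \tag{5.3}
$$
The last bound follows from the definition of $h_0$.

**Slots.** Each $v_j\in A$ is represented by a *slot*, a group of items of weight $\varepsilon_5^4$ and total weight $z_j$. Slots use a number $\tilde h$ with $|\tilde h-h|=\mathcal O_1(\sigma^{3/2})$. Section 5.4 obtains such a number, and the bound $h\ge0.4\sigma$, without using slots.

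For each slot, guess an interval of length $\varepsilon_5/\sqrt\sigma$ containing $\lfloor c(v_j)/\tilde h\rfloor$, and an interval of length $\varepsilon_5\sigma$ containing $c(v_j)\bmod\tilde h$. Consider the sensors whose quotient and remainder lie in these intervals. To *feed* the slot at level $t\le x_X(v_j)$, add the one of least remainder among those with surplus at least $t$. Since $v_j$ is a candidate, the added sensor costs
$$
c(v_j)+n\tilde h-y,\qquad n\in\mathbb Z,\quad |n|\le\varepsilon_5/\sqrt\sigma,\quad 0\le y\le\varepsilon_5\sigma. \tag{5.4}
$$

Our states consist of items of weight one, slots with $z_j\le1$, and at most two further *loose* items of price at most $2a$. Once $c(X)\ge1-\varepsilon_5/2$, they will also satisfy $z_j\ge1-3\varepsilon_5$.

**Rounding.** To round such a late state, first sample the loose items. Then keep a uniformly random set of $N_j$ items from each slot in turn, in one of two ways.

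- A *held* slot has $N_j\sim\mathrm{Bernoulli}(z_j)$.
- A *played* slot has $N_j=0,1,2$ with probabilities $\frac54-z_j$, $z_j-\frac12$, $\frac14$.

Only slots of small sensors are played. The choice may depend on the loose outcomes and on earlier counts. The original binomial count $N$ has $\mathbb E(N-1)_+\ge1/4$, so (R1) applies to both laws. By Jensen's inequality, the resulting design satisfies
$$
\mathbb E\,G(S)\ge G(X). \tag{5.5}
$$
With probability $1-\mathcal O_4(\varepsilon_5)$, no held slot is empty, and then $|c(S)-c(X)|=\mathcal O_3(a)$. The upper bound on $c(S)$ always holds. Roundings are used only in the analysis, since the algorithm lists all outcomes.

It follows that every reachable state with $c(X)\le1-\ell$ has $G(X)\le75\sigma$. For late states, use (5.5) and Lemma 5.1. For earlier states, all outcomes are feasible and Jensen's inequality applies directly.

**Lemma 5.3 (Marginal Gains).** *Let $X$ be a reachable state with $c(X)\le1-3\sqrt\sigma$ and $G(X)\ge-3\sigma$. Then*

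1. *$x_X(v)\le78\sigma$ for all $v$;*
2. *$f(Y\mid X)\le R(X)(c(Y)+100\sqrt\sigma)$ for all $Y\subset S^*$.*

*Proof.* For the first claim, add a sensor of largest surplus and use $G\le75\sigma$.

Suppose that the second claim fails for $Y$. Ascend $G-80\sqrt\sigma\,c$ by plain moves, with $\gamma=\sigma$, until the price has grown by $\sqrt\sigma$ or $G>75\sigma$. Before that moment, $-\log R$ has grown by at most $2\sqrt\sigma$. So the joint gain of $Y$ has dropped by at most $2\sqrt\sigma R(X)$, and its surpluses sum to at least $98\sqrt\sigma$. The ascent is therefore never stuck. It ends with $G>75\sigma$ and $c\le1-\sqrt\sigma$, which is impossible. ∎

**Plans.** A *plan* divides the price axis into at most three stages. For each stage it specifies a *rate* $\beta$, a query-free *barrier* $W\ge0$, and moves that add small sensors and change $c$ by at most $6a$. A stage ends once $c$ is within $10a$ of its right endpoint. For a *tolerance* $\pi$, we use the potential
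$$
\Phi=G-W+(\pi-\beta)c .
$$
The plan is *sound* at $X$ if the total gain is at least $\varepsilon_3\sigma$ whenever $|\pi|=\mathcal O(a)$ and $\sum_{v\in U}x_X(v)\ge-\pi$.

For plain moves, weight the gains by $1-c(v)$ and use (3.2) and (5.3). Under the stated conditions on $\pi$, the total gain is at least
$$
(\tfrac12-\eta)h-(1+o(1))\beta-\sum_{v\in U}(1-c(v))\,\Delta W(v)-\varepsilon_3\sigma. \tag{5.6}
$$

The *yield* of a plan is the sum of rate times stage length, minus the upward jumps of $W$ at the beginnings of stages. The initial value of $W$ counts as a jump. All plans below satisfy these conditions:

- $|\beta|\le\sqrt\sigma$, and $|\beta|$ times the stage length is $\mathcal O(\sigma)$;
- the negative terms of the yield total at most $2\sigma$ in absolute value;
- feeding a slot while $c\le1-\varepsilon_5$ changes $W$ by $o(\sigma)$.

**Lemma 5.4 (Run).** *Given a split and a plan, the algorithm passes through states with $W\le78\sigma$. It either gets stuck at a state where the plan is not sound, or reaches a final state $X$ with*
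$$
1-3\ell\le c(X)\le1-2\ell,\qquad G(X)-W(X)\ge\text{yield}-\varepsilon_3\sigma .
$$
*It branches and feeds slots only while $c\in[\varepsilon_5,1-\varepsilon_5]$. Every rounding of $X$ satisfies (5.2) with $\Gamma=\mathcal O(\sqrt\sigma+c(A))$.*

*Proof.* The run is a sequence of ascents, called *legs*, with $\gamma=\varepsilon_3\sigma$. Legs end at stage boundaries and at the boundaries of the ranges below. They would also end if $G>75\sigma$, which cannot occur. We maintain $G-W-Q\ge-3\sigma$ by induction, where $Q\ge0$ is defined in the middle range and is zero elsewhere.

*Outer ranges.* For $c\le\varepsilon_5$ and for $1-\varepsilon_5\le c\le1-4\sqrt\sigma$, take $\pi=78|A|\sigma$. At a stuck state, Lemma 5.3 and (3.1) give $\sum_Ux_X\ge-\pi$, so the plan is not sound there. The tolerance costs $\mathcal O_4(\varepsilon_5)\sigma$ in total.

*Middle range.* For $\varepsilon_5\le c\le1-\varepsilon_5$, put
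$$
\pi_j=\varepsilon_5^{-3}\sigma\,(z_j+\varepsilon_5-c(X)),\qquad Q=\tfrac12\varepsilon_5^{-3}\sigma\sum_j(z_j+\varepsilon_5-c(X))^2 .
$$
A leg freezes the $\pi_j$ at its start, uses $\pi=\sum_j\pi_j$, and ends when $c$ has advanced by $\varepsilon_5^4$. If it gets stuck where the plan is sound, then $\sum_Ux_X<-\pi$. By (3.1), some $j$ has $x_X(v_j)>\pi_j$. Guess $j$ and feed its slot at level $\pi_j$.

Over a leg, $\Delta(G-W)\ge(\beta-\pi)\Delta c$, while $\Delta Q=-\pi\Delta c+\mathcal O_4(\varepsilon_5^5)\sigma$. Feeding changes $G$ by at least $\varepsilon_5^4\pi_j$, and changes $Q$ by $\varepsilon_5^4\pi_j+\mathcal O_4(\varepsilon_5^5)\sigma$. So $G-W-Q$ grows at rate $\beta$, up to these errors.

The invariant gives $Q\le78\sigma$, and hence $|z_j+\varepsilon_5-c|\le13\varepsilon_5^{3/2}$. There are thus $\mathcal O_4(\varepsilon_5^{-4})$ legs, with total error $\mathcal O_4(\varepsilon_5)\sigma$. The range ends with $1-3\varepsilon_5\le z_j\le1$.

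*Last range.* Let $X_0$ be the first state with $c\ge1-4\sqrt\sigma$. Suppose that $X'$ arises from $X_0$ by deleting items of expected price $y$ and adding others. Lemma 5.1 gives
$$
f(Y\mid X')\le f(Y\mid X_0)+3y+75\sigma. \tag{5.7}
$$
Also $R(X_0)\le(1+\mathcal O(\sqrt\sigma))R(X')$, both for later states and for feasible nonwinning designs.

During the run only loose items are deleted, so $y\le4a$. Apply (5.7) with $Y=A$, together with Lemma 5.3(1) and (3.1). This gives $\sum_Ux_{X'}\ge-\mathcal O(a)$. A tolerance $\pi=\mathcal O(a)$ therefore suffices, and it costs $\mathcal O(\varepsilon_4)\sigma$.

We stop once $c\ge1-3\ell$. Stage lengths are off by $\mathcal O(\ell)$, which costs $\mathcal O(\sqrt{\varepsilon_4})\sigma$. For a rounding we have $y=\mathcal O(c(A)+a)$, and (5.7) with Lemma 5.3(2) gives (5.2). ∎

**Lemma 5.5 (Remainder).** *No rounding of a final state $X$ has probability at least $1-3\varepsilon_1$ of leaving all held slots nonempty and satisfying*
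$$
(1-c(S))\bmod h\le G(X)-5\eta\sigma .
$$

*Proof.* Every result of the rounding has $G(S)\le75\sigma$, and $G(X)\ge-3\sigma$. By (5.5), an event of this probability contains a design with $G(S)\ge G(X)-\mathcal O(\varepsilon_1)\sigma$. Its remaining budget $b$ lies in $[\ell,4\ell]$. By (5.3), $(\Gamma+b)b=\mathcal O_3(\sqrt{\varepsilon_4})\sigma$. This contradicts Lemma 5.2. ∎

### 5.4. The costs lie near a lattice

We first make a run without slots. Ascend $G-0.49\sigma c$ by all plain moves, with $\gamma=\varepsilon_3\sigma$, until $c\ge1-\varepsilon_5$. By (3.1) and (3.2), this is never stuck.

Continue as in the outer and last ranges of Lemma 5.4, with plain moves, $W=0$, $\beta=-\sigma$, and $U$ the set of small sensors of $S^*$. Stopping early gives a design $S_1$ with
$$
G(S_1)\ge0.45\sigma,\qquad b_1=1-c(S_1)\in[\varepsilon_1\sqrt\sigma,\,2\varepsilon_1\sqrt\sigma].
$$
No items were deleted. So $S_1$ and its feasible nonwinning supersets satisfy (5.2) with $\Gamma=\mathcal O(\sqrt\sigma)$.

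Lemma 5.2 now gives $0.4\sigma\le h\le1.01\sigma$, and locates $h$ within $\mathcal O_1(\sigma^{3/2})$. Guess $\hat h$ with $|\hat h-h|\le\sigma^{3/2}$. A *plain stage* uses plain moves, $W=0$, and the rate $\beta_0=(\frac12-2\eta)\hat h$. By (5.6), it is sound everywhere.

For small $v\in S^*$, write $c(v)=kh/2+r(v)$ with $k\in\mathbb Z$ and $|r(v)|\le h/4$. Call $v$ *odd* or *even* according to $k$. Call it *near* if $|r(v)|\le\varepsilon_3\sigma$, and *far* otherwise.

**Lemma 5.6 (Lattice Structure).** *There are $\mathcal O_3(1)$ far sensors, and $\sum_{v\text{ near}}|r(v)|=\mathcal O_1(\sqrt\sigma)$.*

*Proof.* If $v$ is far, then one of $c(v)$ and $2c(v)$ is at distance between $\varepsilon_3\sigma$ and $h/3$ from $h\mathbb Z$. So the multiples $nc(v)$ with $|n|=\mathcal O(1/\varepsilon_3)$ meet every closed arc of length $h/3$ modulo $h$. Take $J=\mathcal O_3(1)$ from Lemma A.1(1), for this range of $n$ and failure probability $\varepsilon_1$.

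If there are sufficiently many far sensors, then $J$ of them have costs that agree modulo $h$ within $h/(200J)$. Put these in $A$, and run one plain stage with $\tilde h=\hat h$. The final state has $G\ge0.49h$.

Play the $J$ slots until $\sum_j(N_j-1)$ reaches a prescribed integer $n$, and hold the remaining slots. By (5.4), a suitable $n$ forces $(1-c(S))\bmod h\le0.4h$. This contradicts Lemma 5.5.

For the second claim, let $Y$ be the set of near sensors with a given parity and a given sign $\varsigma$ of $r$. Define parity and the residue $\hat r(v)$ for all small sensors as above, using $\hat h$ in place of $h$. On near sensors the parities agree, and $\hat r(v)-r(v)=\mathcal O(\sqrt\sigma)c(v)$.

Starting from $S_1$, allow plain moves of small sensors of the given parity with $|\hat r|\le\sigma/1000$. Let $Z$ be the sum of $\varsigma\hat r$ over these moves. With $\gamma=\sigma$, ascend
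$$
G+Z/100-(200\sigma/b_1)\,c
$$
until $(1-c)\bmod\hat h\in[0.1\sigma,0.2\sigma]$ or $G>75\sigma$.

After an even number of moves, the added cost is congruent to $\varsigma Z$ modulo $\hat h$. Thus the ascent stops before $|Z|$ reaches $2\sigma$. Since the potential increases, it spends at most $b_1/2$ and keeps $G\ge0.4\sigma$.

By (3.1) and (5.2), the total gain is at least $\frac1{100}\sum_Y|r|-\mathcal O_1(\sqrt\sigma)$. If this is at least $\sigma$, the ascent ends with $(1-c)\bmod h\le0.3\sigma$, contradicting Lemma 5.2. Summing over the four choices of $Y$ finishes the proof. ∎

We now fix the split for the rest of the section. Let $J_1=\lceil\log_2(1/\varepsilon_1)\rceil$. Let $J_2=\mathcal O_2(1)$ be given by Lemma A.1(2) with $N=20/\varepsilon_2^2$ and failure probability $\varepsilon_1$.

1. Put in $A$ all sensors that are far or not small.
2. If at least $J_1+J_2$ odd sensors remain, set $q=2$. Otherwise put them in $A$ and set $q=1$.
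3. Put in $A$ the $J_2$ remaining sensors of largest $|r|$. Their slots are the *reserve slots*. Let $\rho\le\varepsilon_3\sigma$ be the largest $|r|$ that then remains.
4. If $q=2$, put $J_1$ further odd sensors in $A$. Their slots are the *parity slots*.

A *parity correction* plays parity slots until one has $N_j\ne1$, and holds the rest. It fails with probability at most $\varepsilon_1$.

Let $g=h/q$ and $\hat g=\hat h/q$. For small $v\in V$, let $m(v)$ be the integer nearest to $c(v)/\hat g$. Then $m(v)=\mathcal O(c(v)/\sigma)$. We have $c(v)=g\,m(v)+r(v)$ on $U$ and for the reserve and parity sensors. Define
$$
\bar g=\frac{c(U)}{m(U)},\qquad \nu(v)=c(v)-\bar g\,m(v),\qquad s^2=\sum_{v\in U}\nu(v)^2 .
$$
Note that $\sum_U\nu=0$. If $s\le g$, set $\tau=1$. Otherwise guess $\tau<1$ within a factor $1+\varepsilon_2$ of $g^2/s^2$. We claim that
$$
|\bar g-g|=\mathcal O_1\big(\sqrt\sigma\min\{s,\sigma\}\big),\qquad \sqrt\sigma/\tau=\mathcal O_1(\varepsilon_3). \tag{5.8}
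$$

Indeed, Lemma 5.6 gives $m(U)=\Theta(1/\sigma)$ and $|\bar g-g|=\mathcal O_1(\sigma^{3/2})$. Each set in (5.1) has $\Omega(1/\sigma)$ sensors in $U$, all with $m=q$. On one of these sets $|\nu|\ge|\bar g-g|$, which completes the first estimate. The second follows from
$$
s^2\le2\sum_Ur^2+2(\bar g-g)^2\sum_Um^2=\mathcal O_1(\varepsilon_3\sigma^{3/2}).
$$

**Lemma 5.7 (Lattice Spacing).** *The algorithm can guess an interval of length $\varepsilon_5\sigma^2/\tau$ containing $\bar g$.*

*Proof.* Put $\tau'=\varepsilon_5\tau$. It suffices to locate $\bar g$ within $\mathcal O_1(\sigma^2/\tau')$. By (5.8), we may assume that $\tau'\ge\sqrt\sigma$.

Run a plain stage up to $1-\tau'$, with $\tilde h=\hat h$. Let $b_0$ be the budget left after paying for the items of weight one and for one item from each slot. Consider the numbers $p=(b_0-\sigma/50)/k_0$, with $k_0\in\mathbb Z$, in a range $\hat g\pm\mathcal O_1(\sigma^{3/2})$ containing $\bar g$. Their spacing is $\mathcal O(\sigma^2/\tau')$.

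For such a $p$, finish the run by plain moves. Let $Z$ be the sum of $c(v)-p\,m(v)$ over these moves, and use
$$
W=\frac{Z^2}{\varepsilon_1\sigma},\qquad \beta=-\frac{\sigma}{\varepsilon_2\tau}.
$$
The bound $W\le78\sigma$ gives $|Z|\le9\sqrt{\varepsilon_1}\sigma$. Also $\sum_U(c-pm)^2=\mathcal O_1(\sigma^2/\tau)$. By the Cauchy–Schwarz inequality,
$$
\sum_U(1-c)\Delta W\le\frac{2Z(\bar g-p)\,m(U)}{\varepsilon_1\sigma}+\mathcal O_1(\sigma/\tau).
$$
By (5.6), the stage is sound wherever $Z(\bar g-p)\le0$. A stuck state therefore reveals the sign of $\bar g-p$.

Suppose that the run reaches a final state. Then $G\ge0.19\sigma$. Hold all slots, and suppose that none is empty. If $m_1$ is the sum of $m(v)$ over the last stage, then (5.4) gives
$$
1-c(S)=p(k_0-m_1)-n\hat h+\sigma/50-Z+\mathcal O_4(\varepsilon_5)\sigma,
$$
where the integers $k_0-m_1$ and $n$ are $\mathcal O(\ell/\sigma)$. Thus $1-c(S)$ is within $\sigma/200$ of $kg+\sigma/50$, for an integer $k\equiv k_0-m_1\pmod q$. After a parity correction, if needed, we have $(1-c(S))\bmod h\le0.03\sigma$. This contradicts Lemma 5.5.

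So every trial gets stuck, and bisection over $p$ locates $\bar g$. ∎

### 5.5. Controlling the remainder

We distinguish two cases, and guess a scale $w$ within a factor $1+\varepsilon_2$ of the indicated value.

- In the *diffuse case*, $0<\rho\le\varepsilon_2s$, and $w\approx\sqrt\tau\,s$.
- In the remaining *concentrated case*, $w\approx\max\{\rho/\varepsilon_2^2,\ \varepsilon_2/B\}$. Here $\tau=1$ and $s=\mathcal O(\varepsilon_2w)$.

A nonzero $\rho$ is at least $1/(2B)$, so the list of guesses is polylogarithmic. By (5.8), in both cases
$$
|\bar g-g|=\mathcal O_1(\sqrt\sigma\,w),\qquad \rho\le2\varepsilon_2w,\qquad |\nu(v)|\le2\varepsilon_2w\quad(v\in U). \tag{5.9}
$$

**Labeled moves.** Use a plain stage up to $1-\tau$. After that, fix $p$ in the interval of Lemma 5.7. A move now adds a small sensor $v$ with a *label* $\nu$ at the price $p\,m(v)+\nu$. We require $|\nu|\le2\varepsilon_2w$ and $p\,m(v)+\nu\ge c(v)$.

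If $p\ge\bar g$, every $v\in U$ may be added with its own label $\nu(v)$. The total overpayment on $U$ is $\mathcal O(\varepsilon_5)\sigma/\tau$, so (5.6) holds with this additional error.

Let $Z$ be the weighted sum of all labels, and put
$$
\zeta=Z/w,\qquad u=1-(1-c(X))/\tau .
$$
Let $b_2\in[0,\bar g)$ be the remainder modulo $\bar g$ of $c(U)$ minus the price of all plain moves. If $\tau=1$, then $b_2=0$.

**The concentrated plan.** Use moves of weight one, $W=\sigma\zeta^2$, and $\beta=\beta_0-\varepsilon_1\sigma$. Then $|\zeta|\le9$. Since $\sum_U\nu=0$ and $s=\mathcal O(\varepsilon_2w)$, the barrier term in (5.6) is $\mathcal O(\varepsilon_2)\sigma$. So the plan is sound for $p\ge\bar g$.

**The diffuse plan.** Let $P_tF(\zeta)=\mathbb EF(\zeta+\sqrt t\,\mathcal N)$, where $\mathcal N$ is standard normal, and let $u_1=1-10^{-8}$. Guess the functions $L$ and $M$ that Lemma A.2 provides for the sawtooth
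$$
\Lambda(\zeta)=\frac{(b_2-w\zeta-\varepsilon_1w)\bmod g}{g}.
$$
Up to $u=u_1$, use moves of weight one with
$$
W=\hat g\,P_{u_1-u}M(\zeta),\qquad \beta=\beta_0-\varepsilon_1\sigma/\tau .
$$
Then continue with whichever of the following stages has the smaller barrier.

- *Free stage.* Keep the moves and the rate, and use $W=\hat g\,P_{1-u}L(\zeta)$.
- *Damped stage.* Use $W=\hat g\,L(\zeta)$ and $\beta=-\varepsilon_1\sigma/\tau$. A move adds a loose item of weight $\varepsilon_2$.

In the damped stage, the new item may meet another loose item whose label has the same sign, with zero counted as positive. We then move their weights in opposite directions, keeping $Z$ fixed, until one weight is zero or one. By (R2), $-\log R$ is convex on this segment, and hence so is $\Phi$. One endpoint therefore does not decrease $\Phi$, and we take it as part of the move. At most two loose items remain.

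We check soundness for $p\ge\bar g$ by a Taylor expansion, as in Lindeberg's method [13]. In a stage with moves of weight one, write $W=\hat gF(u,\zeta)$, so that $F_u+\frac12F_{\zeta\zeta}=0$. We have
$$
\sum_U\nu=0,\qquad \frac{s^2}{w^2}=\frac{1+\mathcal O(\varepsilon_2)}{\tau},\qquad \sum_Uc\,|\nu|\le\sqrt\sigma\,s .
$$
Together with (5.8) and (5.9), these give
$$
\sum_U(1-c)\Delta F=\frac{F_u+\frac12F_{\zeta\zeta}}{\tau}+\mathcal O_1\Big(\frac{\varepsilon_2}{\tau}+\frac{\sigma}{\tau^2}+\frac{\sqrt\sigma\,s}{\tau w}+\sum_U\frac{|\nu|^3}{w^3}\Big)=\frac{\mathcal O_1(\varepsilon_2)}{\tau}.
$$
So (5.6) proves soundness of these stages.

In the damped stage, the linear terms cancel and $\sum_U\Delta L=\mathcal O_1(\varepsilon_2^2)/\tau$. Apart from overpayment, $\Delta G\ge\varepsilon_2x_X(v)$. The total gain is therefore at least $\varepsilon_2(\varepsilon_1-\mathcal O_1(\varepsilon_2))\sigma/\tau\ge\varepsilon_3\sigma$.

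In all stages, $W\le78\sigma$ forces $|\zeta|\le2/\varepsilon_1$, because $L=1/\varepsilon_1$ for $|\zeta|\ge1/\varepsilon_1$.

**The choice of $p$.** Soundness requires $p\ge\bar g$, but the net overpayment must be small compared with $w$. If $\tau<1$, then $w=\Theta(\sigma)$, and we take the right endpoint of the interval of Lemma 5.7.

If $\tau=1$, then $w$ may be much smaller, and we first collect savings. Cover the interval by a grid of mesh at most $\varepsilon_5^3w\sigma$. For a grid point, try the plan on the range $c\le\varepsilon_5$, which involves no branching. A trial with $p\ge\bar g$ does not get stuck. So bisection finds a completed trial with parameter
$$
p_0\le\bar g+\varepsilon_5^3w\sigma .
$$
Let $m_0$ be the sum of $m(v)$ over its moves. Since $|Z|=\mathcal O_1(\sigma)$, we have $m_0=\Theta(\varepsilon_5/\sigma)$. By guessing $\bar g-p_0$ on a geometric grid, we obtain $p$ in the interval with
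$$
0\le p-\bar g\le\varepsilon_5^2(\bar g-p_0)_++\varepsilon_5^3w\sigma. \tag{5.10}
$$
Continue the completed trial with this $p$. For $\tau<1$, put $m_0=0$ and $p_0=p$.

In both cases the slots use $\tilde h=qp$, and Lemma 5.4 gives a final state $X$. We can now finish the argument.

**Proposition 5.8.** *If every sensor of $S^*$ costs less than $c_0$, then some reachable design is winning.*

*Proof.* Suppose not, and construct $X$ as above. Consider a rounding $S$ with no empty held slot, in which only reserve and parity slots are played. Let $m_1$ be the sum of $m(v)$ over the labeled items of $S$ that are not counted in $m_0$. By (5.4), its slot items cost $\sum_jN_jc(v_j)+nqp-y$, where $n$ is an integer, $|n|=\mathcal O_4(\varepsilon_5)/\sqrt\sigma$, and $0\le y\le\mathcal O_4(\varepsilon_5)\sigma$. Put
$$
\Sigma=(\bar g-p_0)m_0-(p-\bar g)(m_1+nq).
$$
Since $1=c(U)+c(A)$, there is an integer $k'$ with
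$$
1-c(S)=k'\bar g+b_2-Z(S)-\sum_j(N_j-1)c(v_j)+y+\Sigma .
$$

We have $-\mathcal O(\varepsilon_5)w\le\Sigma\le\mathcal O(\varepsilon_5)\sigma$. For $\tau=1$, this follows from (5.10) and the size of $m_0$. For $\tau<1$, it follows from $|m_1+nq|=\mathcal O(\tau/\sigma)$.

All terms other than $k'\bar g$ are $\mathcal O(\ell)$, so $k'=\mathcal O(\ell/\sigma)$. By (5.9), replacing $k'\bar g$ by $k'g$ costs $\mathcal O_1(\sqrt{\varepsilon_4})w$. Sampling the loose items and making a parity correction contribute errors $\mathcal O(\varepsilon_2)w$. Thus
$$
1-c(S)=kg+b_2-Z(X)-\sum_{j\text{ reserve}}(N_j-1)r(v_j)+y'+y'', \tag{5.11}
$$
with $|y'|\le\varepsilon_1w$ and $0\le y''\le\varepsilon_4\sigma$. The class of the integer $k$ modulo $q$ depends only on the loose outcomes and the counts. When $q=2$, a parity correction flips it.

*Diffuse case.* Hold the reserve slots. Write $b_2-Z(X)-\varepsilon_1w=ig+g\Lambda(\zeta)$, and correct the parity so that $q$ divides $k+i$. At the final state, $1-u=\mathcal O(\ell/\tau)$. So (5.11) gives
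$$
(1-c(S))\bmod h\le gL(\zeta)+3\varepsilon_1\sigma\le W(X)+4\varepsilon_1\sigma .
$$
The barrier starts at no more than $g(\frac12-10^{-6})+\varepsilon_1\sigma$. Its jump at $u_1$ is at most $\varepsilon_1\sigma$, by the choice of $M$. Since $g\le h$, Lemma 5.4 yields
$$
G(X)-W(X)\ge(1-10^{-8})\beta_0-g(\tfrac12-10^{-6})-\mathcal O(\varepsilon_1)\sigma\ge9\cdot10^{-7}h>6\eta\sigma .
$$
This contradicts Lemma 5.5.

*Concentrated case.* Here $b_2=0$, $|Z(X)|\le9w$, and $G(X)\ge0.19\sigma$.

If $\rho>0$, play the reserve slots in increasing order of $|r|$ until $-\sum(N_j-1)r(v_j)\ge10w$, and hold the rest. By Lemma A.1(2), this fails with probability at most $\varepsilon_1+\mathcal O_4(\varepsilon_5)$. Correct the parity so that $q$ divides $k$. By (5.11), $(1-c(S))\bmod h=\mathcal O_2(\varepsilon_3)\sigma$, which contradicts Lemma 5.5.

If $\rho=0$, hold the reserve slots and correct the parity. Then $1-c(S)=kg+t$, where $kg\in h\mathbb Z$ and $-1/B<t\le\mathcal O(\varepsilon_2)\sigma$. Both $h$ and the true cost of $S$ are multiples of $1/B$. So if $t<0$, we may round the total price of $S$ down to a multiple of $1/B$. This makes $t=0$ and only increases $G(S)$. The proof of Lemma 5.5 again gives a contradiction. ∎

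## 6. The approximation ratio

Combining the two cases gives the main result.

**Theorem 6.1 (Approximation Ratio).** *Let $f$ be monotone and submodular with $f(\emptyset)=0$, and let the costs and the budget $B$ be positive integers. There is a randomized algorithm whose output always satisfies*
$$
c(S)\le B\qquad\text{and}\qquad f(S)\ge(1-e^{-1})f^* .
$$
*Its expected number of queries is $\mathcal O(d\log^C(2dB))$, for an absolute constant $C$.*

*Proof.* Use Propositions 4.1 and 5.8, and recall that $\sigma\ge1/d$. There is an absolute constant $\gamma_1>0$ such that, for every $T\le f^*$, the search tree returns a feasible design of original value at least $(1-e^{-1}+\gamma_1/d)T$. Call $T$ *successful* if this happens. An unsuccessful $T$ exceeds $f^*$.

Let $F$ be the largest value of a feasible singleton, so that $F\le f^*\le dF$. The case $F=0$ is trivial. Otherwise, $\mathcal O(\log d)$ bisection steps find a successful $T\ge(1-\gamma_1/d)f^*$. Its design has value at least
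$$
(1-e^{-1}+\gamma_1/d)(1-\gamma_1/d)f^*\ge(1-e^{-1})f^* .
$$
Each tree uses $\widetilde{\mathcal O}(d)$ expected queries. The $\mathcal O(\log 2B)$ dummy sensors affect only $C$. ∎

**Corollary 6.2 (Multi-type Sensors).** *Suppose that $B$ and the costs are positive reals, and that there are $K$ distinct costs. Then the ratio $1-e^{-1}$ is attained on every execution, with $d\,(K\log2d)^{\mathcal O(1)}$ expected queries.*

*Proof.* Consider unknowns $c'_1,\dots,c'_K,B'\ge1$. For each count vector $n\in\{0,\dots,d\}^K$, impose $n\cdot c'\le B'$ if $n$ fits the original budget, and $n\cdot c'\ge B'+1$ otherwise. A large multiple of the original data solves this system, so its polyhedron has a vertex.

By Cramer's rule, clearing denominators at a vertex gives an integer solution with entries at most $(K+1)!\,d^{K+1}$. It defines the same feasible designs, and finding it takes no queries. Now apply Theorem 6.1. ∎

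## 7. Conclusions

The optimal ratio $1-1/e$ for (1.1) can be attained with nearly linearly many queries and no probability of error. This applies in particular to the multi-type sensor placement problem of [1] with a linear model and uncorrelated noise.

The result concerns query complexity. The exponent $C$ and the hidden constants are very large, so the algorithm is not a practical replacement for the one in [1]. For real costs with arbitrarily many distinct values, we do not know whether the dependence on $\log B$ can be removed.

## References

1. S. Maio, A. Alexanderian, K. Koval, and R. Nicholson, *Multi-type sensor placement for PDE-based Bayesian inverse problems*, arXiv:2607.08074, 2026.
2. G. L. Nemhauser and L. A. Wolsey, *Best algorithms for approximating the maximum of a submodular set function*, Math. Oper. Res., 3 (1978).
3. M. Sviridenko, *A note on maximizing a submodular set function subject to a knapsack constraint*, Oper. Res. Lett., 32 (2004).
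4. A. Kulik, R. Schwartz, and H. Shachnai, *A refined analysis of submodular greedy*, Oper. Res. Lett., 49 (2021).
5. M. Feldman, Z. Nutov, and E. Shoham, *Practical budgeted submodular maximization*, Algorithmica, 85 (2023).
6. Z. Jiang, S. Chen, H. Zhang, W. Yang, and S. Chen, *Faster greedy algorithms and a query lower bound for knapsack-constrained monotone submodular maximization*, arXiv:2612.21633, 2026.
7. A. Ene and H. L. Nguyen, *A nearly-linear time algorithm for submodular maximization with a knapsack constraint*, ICALP, 2019.
8. A. Badanidiyuru and J. Vondrák, *Fast algorithms for maximizing submodular functions*, SODA, 2014.
9. W. Li, M. Feldman, E. Kazemi, and A. Karbasi, *Submodular maximization in clean linear time*, NeurIPS, 2022; arXiv:2006.09327.
10. B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondrák, and A. Krause, *Lazier than lazy greedy*, AAAI, 2015.
11. A. Ageev and M. Sviridenko, *Pipage rounding: a new method of constructing algorithms with proven performance guarantee*, J. Comb. Optim., 8 (2004).
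12. G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, *Maximizing a monotone submodular function subject to a matroid constraint*, SIAM J. Comput., 40 (2011).
13. J. W. Lindeberg, *Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung*, Math. Z., 15 (1922).
14. P. Erdős, *On a lemma of Littlewood and Offord*, Bull. Amer. Math. Soc., 51 (1945).

## Appendix A. Auxiliary results

Let $\xi_1,\xi_2,\dots$ be independent, with values $-1,0,1$ taken with probabilities $\frac14,\frac12,\frac14$. For a played slot, the law of $N_j-1$ is within $3\varepsilon_5$ of this law in total variation.

**Lemma A.1 (Stopped Walks).** *For all $N\ge1$ and $\varepsilon>0$, there is $J$ such that the following hold.*

1. *For each integer $|n|\le N$, some partial sum of $\xi_1,\dots,\xi_J$, possibly the empty one, equals $n$ with probability at least $1-\varepsilon$.*
2. *For all $0<r_1\le\dots\le r_J$, some partial sum of $r_1\xi_1,\dots,r_J\xi_J$ is at least $Nr_1$ with probability at least $1-\varepsilon$.*

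*Proof.* The first claim follows from recurrence of the lazy simple random walk.

For the second, we use the Littlewood–Offord bound [14]. A sum of $n$ independent signs with coefficients at least one lies in $[-t,t]$ with probability $\mathcal O((t+1)/\sqrt n)$.

After $i\ge1$ steps, the partial sum is at least $-ir_i$. The next $i'$ steps form a sum of $2i'$ independent signs with coefficients at least $r_i/2$. If $i'$ is large in terms of $i$ and $N$, then by symmetry this sum exceeds $(i+N)r_i$ with probability at least $1/3$. Repeating with $\mathcal O(\log(1/\varepsilon))$ successive blocks proves the claim. ∎

**Lemma A.2 (Barrier Functions).** *Let $\Lambda(\zeta)=(\alpha-\omega\zeta-\omega\varepsilon_1)\bmod1$. Suppose that either $\alpha=0$ and $0<\omega\le1.01$, or $|\omega-1|\le0.01$. Put $\delta=10^{-4}$. There are functions $L$ and $M$, from a fixed list of size $\mathcal O_1(1)$, whose values and first four derivatives are $\mathcal O_1(1)$, such that*
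$$
L\ge\Lambda,\qquad M\ge\min\{L,P_{\delta^2}L\},\qquad P_{1-\delta^2}M(0)\le\tfrac12-10^{-6},
$$
*and $L(\zeta)=1/\varepsilon_1$ for $|\zeta|\ge1/\varepsilon_1$.*

*Proof.* Take a grid of mesh $\varepsilon_1$. On each cell, take the supremum of $\Lambda$ over that cell and its two neighbors, rounded up to a multiple of $\varepsilon_1$. Replace the result by $1/\varepsilon_1$ for $|\zeta|\ge1/\varepsilon_1-1$. Convolution with a fixed smooth density supported in $[-\varepsilon_1,\varepsilon_1]$ gives $L$.

There are $\mathcal O_1(1)$ possibilities for $L$, and $P_1L(0)\le P_1\Lambda(0)+\mathcal O(\varepsilon_1)$. For each one, fix a smooth majorant $M$ of $\min\{L,P_{\delta^2}L\}$ with error at most $\varepsilon_1$ and bounded derivatives.

If $\alpha=0$, then symmetry of $\mathcal N$ gives $P_1\Lambda(0)=\frac12+\mathcal O(\varepsilon_1)$. If $\omega\ge0.99$, then the Fourier series of the sawtooth gives
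$$
\big|P_1\Lambda(0)-\tfrac12\big|\le\sum_{j\ge1}\frac{e^{-2\pi^2j^2\omega^2}}{\pi j}<10^{-8}.
$$

The function $\Lambda$ is affine apart from upward unit jumps, which are at least $0.99$ apart. In both cases it has a jump at some $|\zeta_*|\le0.6$. For $\zeta\in[\zeta_*-\delta,\zeta_*-\delta/2]$, the point $\zeta+\delta\mathcal N$ crosses this jump with probability at least $\mathbb P(\mathcal N>1)>0.158$. The expected number of jumps crossed to the left is below $10^{-3}$. Hence, on this interval,
$$
P_{\delta^2}L-L\ge P_{\delta^2}\Lambda-\Lambda-\mathcal O(\varepsilon_1)\ge0.15 .
$$
The density of $\sqrt{1-\delta^2}\,\mathcal N$ exceeds $0.3$ there. Therefore
$$
\begin{aligned}
P_{1-\delta^2}M(0)&\le P_1L(0)-P_{1-\delta^2}\big[(P_{\delta^2}L-L)_+\big](0)+\varepsilon_1\\
&\le\tfrac12+10^{-8}-0.15\cdot0.3\cdot\tfrac{\delta}{2}+\mathcal O(\varepsilon_1)\le\tfrac12-10^{-6}.\qquad∎
\end{aligned}
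$$
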